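# Exponentially Small Dependence in Random Neural Networks without Exponential Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Dunbar and Aaronson showed that wide random networks with a zero-mean activation have nearly independent outputs. They suggested that exponentially small dependence may require exponential width. We confirm this for Gaussian weights and construct a network that avoids it. With Haar orthogonal weights and one fixed activation, all $nk$ real outputs of a width-$n$ network on $k\le 2^{n/100}$ separated inputs come within total variation distance $\varepsilon$ of independent standard Gaussians at depth $(1+k/n)\,\mathrm{polylog}(nk)\log(1/\varepsilon)$. The width does not depend on $\varepsilon$, and the dataset may be far larger than the width. For constant $\varepsilon$, the depth is optimal up to logarithms. We also show that such an activation must match every Gaussian moment, so zero mean is the first in an infinite sequence of necessary conditions.

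## 1 Introduction

The computational no-coincidence conjecture (Neyman, 2025) asks whether a circuit with a very unlikely property always has a short explanation that separates it from most circuits. It is stated for random reversible circuits, which imitate random permutations extremely well. At a fixed number of wires, adding gates makes their outputs on any $k$ inputs arbitrarily close to uniform (Gowers, 1996; Gay et al., 2025), and a number of gates nearly linear in $k$ suffices (Gretta et al., 2024).

Dunbar and Aaronson (2025) looked for neural networks that could play the same role. They fix a dataset, take the width large, and show that correlations decay with depth exactly when the activation is nonlinear with Gaussian mean zero. Their unlikely property, which we call $P$, is that no Boolean input has an all-negative output. Their error is only polynomially small in the width, and they leave open whether neural networks can match reversible circuits in this respect.

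We show that they can, after two changes. The weights become Haar orthogonal matrices, a standard initialization (Saxe et al., 2014). The zero-mean condition becomes

$$z\sim\mathcal N(0,1)\quad\Longrightarrow\quad\sigma(z)\sim\mathcal N(0,1).\tag{1}$$

Theorem 4.1 gives an activation satisfying (1) for which the entire output matrix converges to independent Gaussians at fixed width. Up to logarithmic factors, this network produces as many independent outputs as it has weights. Section 3 shows that neither change suffices alone. The difference also affects $P$. With Gaussian weights it has probability at least $e^{-Cn}$ at every depth, while in our network polynomial depth brings it below $2^{-n^a}$ for any fixed $a$.

Existing Gaussian approximations for random networks have errors that decay polynomially in the width (Favaro et al., 2025; Celli, 2026). Finite-width corrections have also been studied for orthogonal weights (Guillen & Gerken, 2026). Das et al. (2019) showed that one output bit of a deep sign network is $k$-wise independent up to error $\widetilde O(k^2/\sqrt n)$. Closest in spirit are Wolinski and Arbel (2022), who design weights and activations to keep individual preactivations Gaussian. Alternating rotations with coordinatewise quantile maps is also familiar from Gaussianization (Chen & Gopinath, 2000), where the input is random. Our inputs are fixed and share the same weights, so the difficulty is to obtain separate randomness for each of them.

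The proof borrows several standard tools. We measure the effect of the weights with a Malliavin covariance matrix. We bound it using high-degree harmonics, as is done for neural tangent kernels (Panigrahi et al., 2020). We then use the smoothing of densities by expanding maps (Lasota & Yorke, 1973) and a coupling proof of Harris's theorem (Hairer & Mattingly, 2011).

## 2 Problem Setup

The width $n$ is even and sufficiently large. A dataset is a matrix $X_0\in\mathbb R^{n\times k}$ whose $k\ge2$ columns have length $\sqrt n$. It is *$\theta$-separated* if the angle between any two columns has sine at least $\theta$. Distinct, non-antipodal points of $\{-1,1\}^n$ are $n^{-1/2}$-separated. The network computes

$$Z_\ell=W_\ell X_{\ell-1},\qquad X_\ell=\sigma(Z_\ell),$$

with $\sigma$ applied entrywise, and outputs $Z_L$. The $W_\ell$ are independent and, unless stated otherwise, Haar distributed on $O(n)$. Property $P$ says that no $x\in\{-1,1\}^n$ makes the first $n/2$ outputs all negative. These are the proportions in Dunbar and Aaronson's conjecture.

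We write $\gamma$ for the standard Gaussian measure in any dimension, and $\mathrm{TV}(Y)$ for the total variation distance from the law of $Y$ to $\gamma$. Brackets $\langle f(z)\rangle$ denote a standard Gaussian expectation. The norm $|\cdot|$ is Euclidean or Frobenius, and $\|\cdot\|$ is the operator norm. Positive constants $c,C$ may change from line to line.

Let $\Phi$ and $\varphi$ be the Gaussian distribution function and density. For $0<h\le1$, cut the line into bins of length $h$ and define the *Gaussian sawtooth*

$$\sigma_h(z)=\Phi^{-1}\!\left(\frac{\Phi(z)-\Phi(jh)}{\Phi((j+1)h)-\Phi(jh)}\right)\qquad\text{for } jh<z<(j+1)h,$$

with $\sigma_h=0$ on $h\mathbb Z$. This function is odd. It sends a Gaussian conditioned on any bin to a standard Gaussian, so it satisfies (1). Every layer therefore preserves $\gamma$, and

$$\mathrm{TV}(X_\ell)\le \mathrm{TV}(Z_\ell)\le \mathrm{TV}(X_{\ell-1}).\tag{2}$$

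## 3 Unavoidable Dependence

A Gaussian last layer imposes limits that no choice of activation or depth can remove.

**Theorem 3.1.** *Suppose $W_L$ has i.i.d. centered Gaussian entries and is independent of the earlier layers, which may be arbitrary.*

*(a) Every dataset with $k\ge2n$ contains two inputs on which the first two output neurons are at total variation distance at least $1/(\pi^2n)$ from $\gamma$.*

*(b) $\Pr[P]\ge e^{-Cn}$ for an absolute constant $C$.*

*Proof.* (a) Let $\rho_{\alpha\beta}$ be the cosine between columns $\alpha$ and $\beta$ of $X_{L-1}$, assigning an arbitrary direction to a zero column. This Gram matrix has trace $k$ and rank at most $n$. As in Welch (1974), it follows that

$$\sum_{\alpha\ne\beta}\rho_{\alpha\beta}^2\ge k^2/n-k\ge k^2/(2n).$$

Let $s_{\alpha\beta}$ be the sign of the product of the four outputs in question, counting zero as positive. Given $X_{L-1}$, its mean is at least $(\frac2\pi\arcsin\rho_{\alpha\beta})^2\ge4\rho_{\alpha\beta}^2/\pi^2$. So some pair has $\mathbb E s_{\alpha\beta}\ge2/(\pi^2n)$. Under $\gamma$ the mean is zero.

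(b) Put $m=n/2$ and condition on the earlier layers. Let $W$ consist of the first $m$ rows of $W_L$, scaled to have standard entries. For $0<\eta<1$, the standard Gaussian vector $s=W^\top\mathbf 1/\sqrt m$ satisfies $|s|\le\eta\sqrt m$ with probability at least $(c\eta)^n$. Condition on such an $s$.

For a unit vector $u$, let $y=Wu$ and let $y^\perp$ be its projection onto $\mathbf 1^\perp$. This projection is independent of $s$. If $y$ is all negative, then $\sum_i|y_i|=\sqrt m\,|s\cdot u|\le\eta m$, so $\sum_i|y_i^\perp|\le2\eta m$. The first $m-1$ coordinates of $y^\perp$ have density at most $\sqrt m$. This event thus has probability at most

$$\sqrt m\,\frac{(4\eta m)^{m-1}}{(m-1)!}\le(C\eta)^{m-1}.$$

For a small constant $\eta$, a union bound over the $4^m$ inputs shows that $P$ has conditional probability at least $1/2$. ∎

With orthogonal weights, there are still constraints on the activation and the depth.

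**Theorem 3.2.** *Suppose the weights are Haar orthogonal.*

*(a) Suppose $\sigma$ has finite Gaussian moments of all orders and violates (1). Let $p$ be the least integer with $\langle\sigma(z)^p\rangle\ne\langle z^p\rangle$. For all large $n$, all datasets and all $\ell$,*

$$\mathrm{TV}(Z_\ell)+\mathrm{TV}(Z_{\ell+1})\ge c_\sigma\min\{1,n^{1-p/2}\}.$$

*(b) If $\sigma$ is $C^1$ outside a discrete set and $L<2k/(n-1)$, then $\mathrm{TV}(Z_L)=1$.*

*Proof.* (a) Such a $p$ exists because the Gaussian is determined by its moments. For independent standard Gaussians $z,z'$, let $\psi$ and $\psi_0$ be the characteristic functions of $\sigma(z)\sigma(z')$ and $zz'$. Two columns of $Z_{\ell+1}$ have the same inner product as the corresponding columns of $\sigma(Z_\ell)$. Hence

$$|\psi(t)^n-\psi_0(t)^n|\le2\,\mathrm{TV}(Z_\ell)+2\,\mathrm{TV}(Z_{\ell+1}).$$

We have $\psi_0(t)=(1+t^2)^{-1/2}$ and $\psi(t)/\psi_0(t)=1+a(it)^p+o(t^p)$, where $a=(\langle\sigma^p\rangle^2-\langle z^p\rangle^2)/p!\neq0$. Take $t=n^{-1/2}$ if $p\ge2$, and $t=1/(an)$ if $p=1$.

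(b) Partition $O(n)^L$ according to the smooth piece or exceptional point containing each preactivation. The output is locally Lipschitz on each of these countably many sets. Its range has Hausdorff dimension at most $Ln(n-1)/2<nk$, so it has $\gamma$-measure zero. ∎

The cases $p=1$ and $p=2$ correspond to the zero-mean criterion and the variance tuning of Dunbar and Aaronson.

## 4 Vanishing Dependence

The Gaussian sawtooth meets these constraints and nearly attains the depth bound.

**Theorem 4.1.** *For every sufficiently small constant $h>0$ there is a constant $C$ with the following property. Let $n\ge C$ be even, let $2\le k\le2^{n/100}$, and put $\Lambda=\log(nk)$. For every $\theta$-separated dataset and every $0<\varepsilon<1$, the orthogonal network with activation $\sigma_h$ has $\mathrm{TV}(Z_L)\le\varepsilon$ whenever*

$$L\ge C\left(\Lambda^7+\frac kn\Lambda^4\right)\log\frac2\varepsilon+C\log\frac1\theta .$$

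Since $\varepsilon$ is unrestricted, depth can make $P$ far rarer than Theorem 3.1 permits for Gaussian weights.

**Corollary 4.1.** *For even $2\le k\le2^{n/100}$ and $L\ge Ck(n+k)\log^7(nk)$, this network has $\Pr[P]\le2^{-nk/5}$.*

*Proof.* Keep one Boolean input from each antipodal pair, and let $I_x$ indicate that $x$ has an all-negative output. Put $p=2^{-n/2}$, $\mu=2^{n-1}p$ and $S=\sum_x(I_x-p)$. Property $P$ forces $S=-\mu$.

Suppose first that the outputs are independent Gaussians. In the expansion of $\mathbb ES^k$, a term vanishes unless every input in it is repeated. There are at most $k^k$ patterns of repetitions, and each contributes at most $\mu^{k/2}$. For the network, Theorem 4.1 with $\varepsilon=2^{-nk}$ shows that each term changes by at most $2\varepsilon$. Therefore

$$\Pr[P]\le\mu^{-k}\,\mathbb ES^k\le(k^2/\mu)^{k/2}+2\varepsilon p^{-k}\le2^{-nk/5}.\qquad∎$$

To prove the theorem, we track the directions in $\mathbb R^{n\times k}$ in which a small change of weights can move the activations. On average, each layer supplies roughly an $n/(n+k)$ fraction of the missing directions. Once none are missing, the weights act like a tiny amount of independent noise in every entry. The sawtooth then stretches this noise to the full Gaussian.

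From now on $\sigma=\sigma_h$. A *configuration* is a matrix with $n$ rows and between $2$ and $k$ columns, and $\Lambda$ always means $\log(nk)$.

### 4.1 Regular Configurations

Write $\tau=1/\sigma'$ and $\Delta(z)=\operatorname{dist}(z,h\mathbb Z)$. For a configuration with columns $x_\alpha$, define

$$V(X)=\max_\alpha\frac{|x_\alpha|^2}{n}+\max_{\alpha\ne\beta}\frac{\sqrt n}{\operatorname{dist}(x_\beta,\mathbb Rx_\alpha)}.$$

The next two lemmas are proved in Appendix A. Their constants do not depend on $h$.

**Lemma 4.1.** *For $z\notin h\mathbb Z$:*

*(a) $0<\tau(z)\le Ch$.*

*(b) $\sigma(z)^2\le2\log(h/\Delta(z))+2h(|z|+1)$.*

*(c) $\sigma'(z)+|\sigma''(z)|\le C(1+|z|+1/\Delta(z))^3$.*

*Moreover:*

*(d) If $Y$ has a unimodal density bounded by $w$, then $\sigma(Y)$ and $\Delta(Y)/h$ have densities bounded by $C(1+hw)$.*

**Lemma 4.2.** *There is an absolute constant $C_0\ge1$ such that, whenever $V(X)<\infty$ and $t\ge1$,*

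$$\Pr\big[V(\sigma(WX))>C_0t(1+hV(X))\big]\le t^{-n/4}.$$

Fix $h\le1/(4C_0)$ small enough that $\tau\le1/2$. Later constants may depend on $h$. Put $K=4C_0$ and call $X$ *regular* if $V(X)\le8K$.

Integrating Lemma 4.2 gives $\mathbb EV(\sigma(WX))\le V(X)/2+K/2$, and so

$$\mathbb EV(X_\ell)\le2^{-\ell}V(X_0)+K.\tag{3}$$

The lemma also shows that for regular $X$,

$$\Pr[\sigma(WX)\text{ is not regular}]\le2^{-n/4},\qquad\mathbb EV(\sigma(WX))^2\le C.\tag{4}$$

Because of (3), it is enough to reach a constant error.

**Lemma 4.3.** *Fix the number of columns. Suppose $\mathrm{TV}(X_t)\le1/4$ from every regular starting point. Then from any random starting point,*

$$\mathrm{TV}(X_{jt})\le C(1+\mathbb EV(X_0))(15/16)^j.$$

*Proof.* Run a second chain $X'$ started from $\gamma$. Its mean value of $V$ is finite and constant in time, so it is at most $K$ by (3). We couple the chains in blocks of $t$ layers and keep them together once they meet. Put

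$$S=V(X)+V(X'),\qquad U=\mathbf 1_{X\ne X'}\left(1+\frac S{24K}\right).$$

Suppose $X\ne X'$. If $S\le8K$, both are regular, and we can make them meet with probability at least $1/2$. The next value of $U$ then has mean at most $1/2+6K/(24K)=3/4$. If $S>8K$, the next value of $S$ has mean at most $S/2+2K\le3S/4$. In both cases the next value of $U$ has mean at most $15U/16$. Finally, $\Pr[X\ne X']\le\mathbb EU$. ∎

### 4.2 Gaining Directions

Let $E_{ij}=e_ie_j^\top-e_je_i^\top$. An infinitesimal rotation moves a configuration $X$ along the vectors $E_{ij}X$. Define a positive semidefinite operator $B(X)$ on matrices of the same shape by

$$\eta\cdot B(X)\eta=\sum_{i<j}(\eta\cdot E_{ij}X)^2=\sum_{i<j}(\eta X^\top-X\eta^\top)_{ij}^2.$$

Then

$$\|B(X)\|\le2\|X\|^2,\qquad\operatorname{tr}B(X)=(n-1)|X|^2\le n^2kV(X).\tag{5}$$

Let $J$ be the derivative of $X\mapsto\sigma(WX)$. Its singular values are at least $2$, and $J^{-\top}\xi=\tau(WX)\odot W\xi$, where $\odot$ is the entrywise product.

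We will show that every fixed $\xi$ overlaps the rotation directions after one layer. The following lemma, proved in Appendix B, prevents different inputs from cancelling. For a function $F$ on a sphere, $F^{\ge d}$ denotes its projection onto spherical harmonics of degree at least $d$.

**Lemma 4.4.** *Fix $1/2\le r<1$, and let $v$ be uniform on the unit sphere of $\mathbb R^{n-1}$. Take at most $k$ unit vectors $a_\alpha$ with $|a_\alpha\cdot a_\beta|\le r$ for $\alpha\neq\beta$, and functions*

$$F_\alpha(v)=f_\alpha(v\cdot a_\alpha)+(v\cdot\xi_\alpha)\,g_\alpha(v\cdot a_\alpha),$$

*where the first term is square integrable and $g_\alpha$ is bounded. For large $n$ and $d=\lceil C_r\Lambda\rceil$,*

$$\mathbb E\Big(\sum_\alpha F_\alpha\Big)^2\ge\frac12\sum_\alpha\mathbb E\big(F_\alpha^{\ge d}\big)^2.$$

**Lemma 4.5.** *Let $\kappa=cn\Lambda^{-3/2}$, where $c\le1$ is a sufficiently small constant. For every regular $X$ and every $\xi$, the matrix $\eta=J^{-\top}\xi$ satisfies*

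$$\mathbb E\big[\eta\cdot B(\sigma(WX))\eta\big]\ge2\kappa|\xi|^2.$$

*Proof.* Let $u,v$ be the first two rows of $W$. By symmetry, the left side equals $\binom n2\mathbb E(\sum_\alpha F_\alpha)^2$, where

$$F_\alpha=(u\cdot\xi_\alpha)\,\tau(u\cdot x_\alpha)\,\sigma(v\cdot x_\alpha)-\sigma(u\cdot x_\alpha)\,(v\cdot\xi_\alpha)\,\tau(v\cdot x_\alpha).\tag{6}$$

Let $\mathcal G$ be the event that $u$ has projection of length at most $1/2$ on every plane spanned by two columns of $X$. It fails with probability at most $k^2(3/4)^{(n-2)/2}\le e^{-cn}$. On $\mathcal G$, projection onto $u^\perp$ has singular values in $[\sqrt3/2,1]$ on each such plane. The projected columns $\bar x_\alpha$ therefore have lengths $\Theta(\sqrt n)$ and pairwise cosines bounded away from $\pm1$. Given $u\in\mathcal G$, the row $v$ is uniform on the sphere of $u^\perp$, so Lemma 4.4 applies. It remains to bound each $F_\alpha^{\ge d}$ from below.

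*The jump at zero has high-degree mass.* Fix $u\in\mathcal G$ and put $y=v\cdot\bar x_\alpha$. Its density is unimodal, bounded above, and bounded below on $[-1,1]$. Lemma 4.1(b,d) gives $\mathbb E_v\sigma(y)^2\le C$. The projection of $\sigma(y)$ onto degrees below $d$ is a polynomial $q(y)$. The spherical Laplacian has eigenvalues at most $d(d+n)$ on those degrees, and $d\le Cn$, so

$$\mathbb E_v\big[q'(y)^2(|\bar x_\alpha|^2-y^2)\big]\le Cdn,\qquad\text{and hence}\qquad\int_{-1}^1q'(y)^2\,dy\le Cd.$$

Take $t=c/d$ with $c$ small. By Cauchy–Schwarz, $q$ varies by at most $1$ on $[-t,t]$. But $\sigma\ge1$ on $(-t,0)$ and $\sigma\le-1$ on $(0,t)$. Thus $|\sigma-q|\ge1/2$ throughout one of these intervals, and

$$\mathbb E_v\big(\sigma(y)^{\ge d}\big)^2\ge c/d.\tag{7}$$

*The first term of (6) sometimes dominates.* Let $z_0$ be the zero of $\sigma$ in $(0,h)$. Consider the event $\mathcal E_\alpha$ that

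$$|u\cdot\xi_\alpha|\ge c_1|\xi_\alpha|/\sqrt n\qquad\text{and}\qquad|u\cdot x_\alpha-z_0|\le c_2/\sqrt d,$$

where $c_2\le z_0/2$. The second condition has probability at least $cc_2/\sqrt d$. Condition on a value of $u\cdot x_\alpha$ satisfying it, and write $\xi_\alpha=sx_\alpha+\xi^\perp$ with $\xi^\perp\perp x_\alpha$. The variable $u\cdot\xi^\perp$ is symmetric, and has magnitude at least $c|\xi^\perp|/\sqrt n$ with probability at least $1/2$. So with conditional probability at least $1/4$,

$$|u\cdot\xi_\alpha|\ge|s|z_0/2+c|\xi^\perp|/\sqrt n\ge c_1|\xi_\alpha|/\sqrt n,$$

for a constant $c_1$ that does not depend on $c_2$. For any fixed small $c_2$, we obtain $\Pr[\mathcal E_\alpha\cap\mathcal G]\ge c/\sqrt d$.

On this event, $\tau(u\cdot x_\alpha)\ge c$ and $|\sigma(u\cdot x_\alpha)|\le Cc_2/\sqrt d$. By (7), the high-degree part of the first term of (6) has $L^2(v)$ norm at least $c_3|\xi_\alpha|/\sqrt{nd}$, with $c_3$ independent of $c_2$. The whole second term has norm at most $Cc_2|\xi_\alpha|/\sqrt{nd}$. Choosing $c_2$ small gives

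$$\mathbb E_v(F_\alpha^{\ge d})^2\ge c|\xi_\alpha|^2/(nd).$$

Apply Lemma 4.4 and average each summand over $u$. This yields $\mathbb E(\sum_\alpha F_\alpha)^2\ge c|\xi|^2/(nd^{3/2})$, as required. ∎

We now accumulate these directions. For $n\le b\le n^2k$, put

$$T=\lceil4b\Lambda/\kappa\rceil\le C(b/n)\Lambda^{5/2}\le(nk)^2.$$

Allow $X_0$ to be random and independent of the weights. Call the chain *$b$-controlled* if, for each $0\le\ell\le T$,

$$\Pr\big[X_\ell\text{ is regular and }\|X_\ell\|^2\le b\big]\ge1-(nk)^{-20}.$$

Writing $J_\ell$ for the derivative of layer $\ell$, define

$$\Sigma_0=0,\qquad\Sigma_\ell=J_\ell\Sigma_{\ell-1}J_\ell^\top+B(X_\ell).$$

**Lemma 4.6.** *For a $b$-controlled chain, $\Sigma_T\succeq e^{-CT\Lambda}I$ with probability $1-o(1)$ as $n\to\infty$.*

*Proof.* Let $\lambda_\ell=(\kappa/(7b))^\ell$, and let $N_\ell$ count the eigenvalues of $\Sigma_\ell$ below $\lambda_\ell$. Fix $\ell$, and abbreviate $J=J_\ell$, $B=B(X_\ell)$ and $\lambda=\lambda_{\ell-1}$.

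Let $U$ be the span of the eigenvectors of $\Sigma_{\ell-1}$ with eigenvalue at least $\lambda$. Let $\Pi$ project onto $(JU)^\perp=J^{-\top}U^\perp$, which has dimension $N_{\ell-1}$. Since $J$ expands lengths,

$$\Sigma_\ell\succeq\lambda(I-\Pi)+B,\qquad\Pi\succeq J^{-\top}\Pi_{U^\perp}J^{-1},$$

where $\Pi_{U^\perp}$ projects onto $U^\perp$. The first inequality gives $N_\ell\le N_{\ell-1}$. The space $U$ is determined before $W_\ell$ is drawn, so we can apply Lemma 4.5 to an orthonormal basis of $U^\perp$. When $X_{\ell-1}$ is regular, the second inequality then gives

$$\mathbb E[\operatorname{tr}(\Pi B)\mid\text{earlier layers}]\ge2\kappa N_{\ell-1}.\tag{8}$$

Suppose $\|X_\ell\|^2\le b$. Let $U'$ be the span of the eigenvectors of $\Pi B\Pi$ with eigenvalue at least $\kappa$. By (5),

$$\dim U'\ge\frac{\operatorname{tr}(\Pi B)-\kappa N_{\ell-1}}{2b}.\tag{9}$$

For $u\in JU$ and $w\in U'$, put $Q=(u+w)\cdot\Sigma_\ell(u+w)$. Then $Q\ge\lambda|u|^2+|B^{1/2}(u+w)|^2$, so $|u|^2\le Q/\lambda$ and

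$$\kappa|w|^2\le|B^{1/2}w|^2\le2Q+4b|u|^2\le6bQ/\lambda.$$

Hence $Q\ge\lambda_\ell|u+w|^2$. By the min-max principle, $N_\ell\le N_{\ell-1}-\dim U'$.

Now take expectations using (8) and (9). The event that $X_{\ell-1}$ is irregular costs at most $(nk)^{-19}$. The event that $X_{\ell-1}$ is regular but $\|X_\ell\|^2>b$ costs at most the expectation of $\operatorname{tr}B/(2b)$ on that event. This is at most $C(nk)^{-9}$ by (4), (5) and Cauchy–Schwarz. Therefore

$$\mathbb EN_\ell\le\Big(1-\frac\kappa{2b}\Big)\mathbb EN_{\ell-1}+C(nk)^{-9}.$$

It follows that $\mathbb EN_T\le nk\,e^{-2\Lambda}+CT(nk)^{-9}=o(1)$. Finally, $\lambda_T\ge e^{-CT\Lambda}$. ∎

### 4.3 Stretching the Noise

**Lemma 4.7.** *A $b$-controlled chain has $\mathrm{TV}(X_t)\le1/4$ for all $t\ge C(b/n)\Lambda^{7/2}$.*

*Proof.* *Step 1: Perturbing the weights.* Let $a$ list the coordinates, in the basis $E_{ij}$, of skew-symmetric matrices $A_1,\dots,A_T$. Write $M$ for its dimension. Starting from $X_0(a)=X_0$, define

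$$X_\ell(a)=e^{A_\ell}\sigma(W_\ell X_{\ell-1}(a)),\qquad G(a)=X_T(a).$$

If $a$ is independent of $X_0$ and the weights, the matrices $W_1,W_2e^{A_1},\dots,W_{T+1}e^{A_T}$ are still independent and Haar distributed. Continuing the network from $G(a)$ therefore gives the original law at every layer after $T$. The derivative $H=DG(0)$ satisfies $HH^\top=\Sigma_T$.

With probability $1-o(1)$, the following all hold:

- the conclusion of Lemma 4.6;
- $X_0,\dots,X_T$ are regular;
- every preactivation in the first $T$ layers is at least $(nk)^{-4}$ away from $h\mathbb Z$.

The last statement follows from Lemma 4.1(d) and a union bound over at most $(nk)^3$ entries. Condition on $X_0,W_1,\dots,W_T$ with these properties.

By Lemma 4.1(b,c), each map $(A,X)\mapsto e^A\sigma(W_\ell X)$ has first and second derivatives bounded by $(nk)^C$ within distance $(nk)^{-C}$ of $(0,X_{\ell-1})$. Composing $T$ of them, we can choose $R=e^{CT\Lambda}$ so that $G$ is smooth on $|a|\le1/R$, with second derivative at most $R$ there. We can also ensure that $M$, $|G(0)|$, $\|\Sigma_T\|$ and $\|\Sigma_T^{-1}\|$ are at most $R$.

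*Step 2: Extracting Gaussian noise.* Take $a=\delta g$, where $g$ is standard Gaussian and $\delta=R^{-4}$. With $H^+=H^\top\Sigma_T^{-1}$, put

$$\Psi(g)=g+\delta^{-1}H^+\big(G(\delta g)-G(0)-\delta Hg\big).$$

Then $G(\delta g)=G(0)+\delta H\Psi(g)$ and $\Psi(0)=0$.

The ball $|g|\le5\sqrt M$ has probability at least $0.96$. On it, $\|D\Psi-I\|\le\nu:=5R^{-2}$, so $\Psi$ is injective there. By change of variables, the image under $\Psi$ of $\gamma$ restricted to this ball has density at most

$$(1-\nu)^{-M}\exp\!\Big(\tfrac{25}2M\big((1+\nu)^2-1\big)\Big)=1+O(1/R)$$

relative to $\gamma$. Thus $\mathrm{TV}(\Psi(g))\le0.05$, and the law of $G(\delta g)$ is within $0.05$ of $\mathcal N(G(0),\delta^2\Sigma_T)$.

*Step 3: Expansion.* Let $Y$ have this Gaussian law, and let $f$ be its density relative to $\gamma$. Since $\delta^2\Sigma_T\prec I$, both $f$ and $\nabla f$ are bounded. Also,

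$$\int|\nabla f|\,d\gamma=\mathbb E\big|Y-(\delta^2\Sigma_T)^{-1}(Y-G(0))\big|\le R^C.$$

Fix the remaining weights. An orthogonal matrix leaves this integral unchanged. Applying $\sigma$ entrywise replaces $f$ by

$$\sum_{\mathbf j}p_{\mathbf j}\,f\circ S_{\mathbf j}.$$

Here $\mathbf j$ selects a bin for every entry, $p_{\mathbf j}$ is the Gaussian measure of that box, and $S_{\mathbf j}$ is the inverse of $\sigma$ on it. Each $S_{\mathbf j}$ is $1/2$-Lipschitz and sends $\gamma$ to $\gamma$ conditioned on the box. So each layer reduces $\int|\nabla f|\,d\gamma$ by a factor of at least $2$.

The Gaussian $L^1$ Poincaré inequality (Pisier, 1986) states that a Lipschitz density satisfies

$$\int|f-1|\,d\gamma\le\sqrt{\pi/2}\int|\nabla f|\,d\gamma.$$

After $C\log R$ more layers, the image of $Y$ is therefore within $0.05$ of $\gamma$. The total error is $0.1+o(1)$, and the total depth is at most $CT\Lambda$. ∎

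### 4.4 Proof of Theorem 4.1

*Proof.* We want to apply Lemma 4.7 with $b=C(n+k)$. To get this operator norm bound, we first apply the lemma to small sets of columns.

Start from a regular configuration with $k$ columns, and put $q=\lceil25\Lambda\rceil$. Any $k'$ of its columns, with $2\le k'\le q$, form a regular configuration. By (4), their chain is $b$-controlled with $b=8Knk'$. Here we used $(nk)^{24}2^{-n/4}=o(1)$, which follows from $k\le2^{n/100}$. Lemma 4.7 brings these columns within $1/4$ of $\gamma$ in $C\Lambda^{9/2}$ layers. By Lemma 4.3 and (2), every set of at most $q$ columns is within $(8Knk)^{-q}$ of $\gamma$ at every layer

$$\ell\ge t_0:=\lceil C\Lambda^{13/2}\rceil.$$

Fix such an $\ell$. Obtain $\widetilde X$ from $X_\ell$ by zeroing each column whose squared length exceeds $8Kn$. The trace of $(\widetilde X^\top\widetilde X)^q$ is a sum of $k^q$ terms. Each depends on at most $q$ columns and has magnitude at most $(8Kn)^q$. Its expectation is thus within $2$ of the value for a standard Gaussian matrix $\Gamma$ truncated in the same way.

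Zeroing columns cannot increase the operator norm, and $\Pr[\|\Gamma\|>\sqrt n+\sqrt k+t]\le e^{-t^2/2}$. Since $q\le Cn$,

$$\mathbb E\|\widetilde X\|^{2q}\le n\,\mathbb E\|\Gamma\|^{2q}+2\le n\,(C(n+k))^q.$$

By Markov's inequality, $\|\widetilde X\|^2\le eC(n+k)$ except with probability $ne^{-q}\le(nk)^{-24}$. Moreover, $\widetilde X=X_\ell$ whenever $X_\ell$ is regular. Together with (4), this shows that the chain started at $X_{t_0}$ is $b$-controlled with $b=C(n+k)$.

Lemma 4.7 now gives $\mathrm{TV}(X_t)\le1/4$ from every regular starting point, for a common time

$$t\le C\big(\Lambda^{13/2}+(k/n)\Lambda^{7/2}\big).$$

A $\theta$-separated dataset has $V(X_0)\le2/\theta$. By (3), the mean of $V$ is at most $K+1$ after $\lceil\log_2(2/\theta)\rceil$ layers. Applying Lemma 4.3 from that layer, and then (2), proves the theorem. ∎

## 5 Conclusion

At fixed width, a neural network can imitate a random function to any desired accuracy, on nearly as many outputs as it has weights. The polynomial error found by Dunbar and Aaronson is unavoidable with a Gaussian last layer, but it disappears with orthogonal weights and a suitable activation.

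These results do not decide any version of the no-coincidence conjecture. In particular, the event used in Theorem 3.1(b) is easy to certify. Corollary 4.1 supplies a neural family in which depth makes $P$ super-exponentially rare, as it does for the corresponding property of reversible circuits.

Our activation is discontinuous, and the proof uses both its jumps and its uniform expansion. Condition (1) alone is not sufficient, since the identity function satisfies it. We leave the following open.

**Conjecture 5.1.** *There is a fixed Lipschitz activation for which the conclusion of Theorem 4.1 holds at depth polynomial in $n$, $k$, $1/\theta$ and $\log(1/\varepsilon)$.*

## A Proofs of Lemmas 4.1 and 4.2

All constants in this appendix are independent of $h\le1$.

*Proof of Lemma 4.1.* Let $F$ and $\rho$ be the distribution function and density of a Gaussian conditioned on the bin containing $z$. Put $u=\min(F,1-F)=\Phi(-|\sigma|)$. Then $\sigma'=\rho/\varphi(\sigma)$, and the usual Gaussian tail estimates give

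$$cu\le\varphi(\sigma)\le Cu\log(1/u),\qquad u\le e^{-\sigma^2/2}.$$

(a) Since $\rho$ is log-concave, $-\log F$ and $-\log(1-F)$ are convex. Each vanishes at one end of the bin. Comparing the derivative at $z$ with the slope of the chord to that end gives $\rho/u\ge\log(1/u)/h$. Hence $\sigma'\ge c/h$.

(b) Across the bin, $\rho$ varies by a factor of at most $e^{h(|z|+1)}$. So $u\ge(\Delta/h)e^{-h(|z|+1)}$.

(c) Within distance $1/(1+|z|)$ of $z$, the density $\varphi$ varies by a bounded factor. So $u\ge c\rho\min\{\Delta,1/(1+|z|)\}$, which gives $\sigma'\le C(1+|z|+1/\Delta)$. Now use (b) and $\sigma''=\sigma'(\sigma\sigma'-z)$.

(d) The density $p$ of $Y$ has total variation at most $2w$. For any choice of one point $z_j$ per bin, comparison with its integral gives $\sum_jhp(z_j)\le1+2hw$. The density of $\sigma(Y)$ has the form $\sum_jp(z_j)\tau(z_j)$, so (a) bounds it. The density of $\Delta(Y)/h$ is the sum of two expressions of the form $\sum_jhp(z_j)$. ∎

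*Proof of Lemma 4.2.* Put $m=n/2$ and $V=V(X)$. For $N\in\{n-1,n\}$, any $m$ orthonormal coordinates of a uniform unit vector in $\mathbb R^N$ have density at most

$$\Big(\frac n{2\pi}\Big)^{m/2}(1-|y|^2)_+^{(N-m-2)/2}\le\Big(\frac n{2\pi}\Big)^{m/2}e^{-n|y|^2/8}.\tag{10}$$

The right side is $2^m$ times the density of $\mathcal N(0,\frac4nI_m)$.

*Separation.* Write $x_\beta=sx_\alpha+re$, where $e\perp x_\alpha$ is a unit vector and $r\ge\sqrt n/V$. Given $z=Wx_\alpha$, the vector $u=We$ is uniform on the sphere of $z^\perp$.

Let $S$ index the $m$ coordinates of $z$ with smallest magnitude. The restriction map $z^\perp\to\mathbb R^S$ has Gram matrix $I-z_Sz_S^\top/|z|^2$. Its singular values are all $1$, except for one in $[2^{-1/2},1]$. By (10), the density of $u_S$ is at most $2^{m+1}$ times that of $\mathcal N(0,\frac4nI_m)$.

Under this Gaussian law, the variables $Y_i=\sigma(sz_i+ru_i)$ for $i\in S$ are independent. Their densities are at most $C(1+hV)$ by Lemma 4.1(d). If $\sigma(Wx_\beta)$ is within $\eta\sqrt n$ of $\mathbb R\sigma(z)$, then $Y$ lies in a tube of that radius around a fixed line.

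Choose a coordinate in which the line's unit direction has magnitude at least $m^{-1/2}$, and condition on that coordinate of $Y$. The corresponding slice of the tube has volume at most $\sqrt m$ times that of an $(m-1)$-ball of radius $\eta\sqrt n$. This is at most $(C\eta)^{m-1}$. Therefore

$$\Pr\big[\operatorname{dist}(\sigma(Wx_\beta),\mathbb R\sigma(Wx_\alpha))\le\eta\sqrt n\big]\le\big(C\eta(1+hV)\big)^{m-1}.$$

Take $1/\eta=C_0t(1+hV)/2$ and sum over at most $4^n$ pairs. For large $C_0$, the total is at most $\frac12t^{-n/4}$.

*Length.* The vector $z=Wx_\alpha$ is uniform on a sphere with radius between $\sqrt n/V$ and $\sqrt{nV}$. Split its coordinates into two fixed halves. For either half $S$, (10) and Lemma 4.1(d) give

$$\mathbb E\prod_{i\in S}\big(h/\Delta(z_i)\big)^{1/2}\le\big(C(1+hV)\big)^m.$$

So except with probability $e^{-2nt}$,

$$\sum_{i\in S}\log(h/\Delta(z_i))\le n\big(\log(C(1+hV))+4t\big).$$

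A union bound over all columns and both halves costs at most $\frac12t^{-n/4}$. Outside this event, Lemma 4.1(b) gives $|\sigma(Wx_\alpha)|^2/n\le Ct(1+hV)$ for every $\alpha$. Taking $C_0\ge2C$ completes the proof. ∎

## B Proof of Lemma 4.4

Let $Q_j$ be the degree-$j$ Gegenbauer polynomial for the sphere of $\mathbb R^{n-1}$, normalized by $Q_j(1)=1$. We use three standard facts (Atkinson & Han, 2012, Chapter 2):

1. Suitable multiples $Y_a$ of the harmonics $v\mapsto Q_j(a\cdot v)$ satisfy $\mathbb EY_aY_b=Q_j(a\cdot b)$.
2. $Q_j'(1)=j(j+n-3)/(n-2)$, which is at least $1$ for $j\ge1$.
3. $Q_j(\rho)=\mathbb E\big(\rho+i\sqrt{1-\rho^2}\,t\big)^j$, where $t$ has density proportional to $(1-t^2)^{(n-5)/2}$ on $[-1,1]$.

Absorbing the parallel component of $\xi_\alpha$ into $f_\alpha$, we may assume $\xi_\alpha\perp a_\alpha$. Expand $f_\alpha$ in the $Q_j$ and $g_\alpha$ in the $Q_j'$. Both families span the polynomials. The function $(v\cdot\xi)Q_j'(a\cdot v)$ is the derivative of $Q_j(a\cdot v)$ as $a$ moves in the tangent direction $\xi$, so it is a harmonic of degree $j$.

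The degree-$j$ part of $F_\alpha$ therefore has the form $sY_a+\partial_\zeta Y_a$, with $a=a_\alpha$ and $\zeta\perp a$. Differentiating fact 1, its squared norm is

$$s^2+Q_j'(1)|\zeta|^2\ge s^2+|\zeta|^2.$$

Its inner product with another such function $s'Y_b+\partial_{\zeta'}Y_b$ is

$$ss'Q_j+(s\,a\cdot\zeta'+s'\,b\cdot\zeta+\zeta\cdot\zeta')Q_j'+(b\cdot\zeta)(a\cdot\zeta')Q_j'',$$

evaluated at $a\cdot b\in[-r,r]$. The correlation between the two is thus at most $|Q_j|+3|Q_j'|+|Q_j''|$ in magnitude. By Markov's inequality for derivatives of polynomials, this is at most $Cj^4\max_{[-r,r]}|Q_j|$.

For $|\rho|\le r$, fact 3 gives $|Q_j(\rho)|\le\mathbb Ee^{-cj(1-t^2)}$, with $c$ depending on $r$. Split the expectation at $t^2=1/2$, and use $j^4e^{-cjy}\le Cy^{-4}$. The correlation is at most

$$Cj^4e^{-cj/2}+C\,\mathbb E\big[(1-t^2)^{-4}\mathbf 1_{t^2>1/2}\big]\le Cj^4e^{-cj/2}+C\sqrt n\,2^{-n/2}.$$

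This is at most $1/(2k)$ for all $j\ge d=\lceil C_r\Lambda\rceil$. In each such degree, the correlation matrix of the nonzero components therefore has smallest eigenvalue at least $1/2$. Different degrees are orthogonal, so summing over $j\ge d$ proves the lemma. ∎
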